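# Sharp State-Dimension Bounds for Neural Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural oscillator with $r$ second-order equations has $2r$ state variables, but its existing approximation bounds give the $r$ velocities no memory of their own. This study asks how many arbitrary first-order states $r$ oscillators can carry. For a scalar output and $r\ge2$, the answer is exactly $2r-1$. More generally, the least number of oscillators that approximates every input-driven system with $n\ge2$ states and $q\le n$ linear outputs is $\max\{q,\lceil(n+1)/2\rceil\}$. For nonlinear outputs, $\lceil(n+q)/2\rceil$ oscillators suffice, and this is optimal when $q\le2$ or $2^{q-1}$ divides $n$. The construction stores states in the velocities by means of a gyroscopic force. For smooth systems and Lipschitz inputs, its width and weights are polynomial in the reciprocal of the error, with dimension-independent exponents. A degree argument shows that the last state cannot be recovered even if the readout sees all velocities. As a consequence, the optimal error of $r$ oscillators for 1-Lipschitz causal operators of scalar $L$-Lipschitz inputs on $[0,T]$ is asymptotic to $LT/(4r)$, whereas that of linear encoders is asymptotic to $LT/(2r)$.

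**Keywords:** Neural oscillator; Minimal state dimension; Averaging; Topological degree; Causal operator

## 1. Introduction

The state dimension of a recurrent model determines how much of its input history it can retain. Neural oscillators evolve their state by a second-order ordinary differential equation (ODE). Half of their state variables, the velocities, are therefore constrained to be derivatives of the other half, and they are hidden from the readout. It is not evident that these variables can serve as memory.

Regarding approximation theory, Lanthaler et al. (2023) proved that neural oscillators are universal for causal continuous operators, using one oscillator for each sine transform coefficient of the input. Huang et al. (2025) made this construction quantitative. They obtained an encoding error $O[(\ln r)^2/r]$ for Lipschitz inputs and asked, in their Remark 7, whether a nonlinear encoder can do better. They also approximated stable second-order systems with $r$ degrees of freedom by $r$ oscillators, and generalization bounds followed (Huang et al., 2026). One of their experiments lies outside that second-order theorem: a Bouc–Wen model with 15 states, five of which obey first-order equations, is learned by ten oscillators. This raises the question of how many oscillators a general system with $n$ states needs.

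Regarding the relation between first-order and second-order models, Norcliffe et al. (2020) studied how first-order neural ODEs learn second-order behavior. In the other direction, Koditschek (1987) and Kvalheim (2026) reproduced an arbitrary $n$-dimensional vector field by a damped second-order system with $n$ degrees of freedom. For linear systems, second-order forms with half as many degrees of freedom are known (Meyer and Srinivasan, 1996). For nonlinear control systems, exact equivalence to a mechanical system requires restrictive Lie-bracket conditions (Ricardo and Respondek, 2010). The best general count available from these works is thus $r=n$.

In this study, the count is reduced to about $n/2$ and matched by lower bounds. Section 2 introduces the setting. Section 3 states the results, whose proofs are given in the appendices. Section 4 applies them to two structural models. The main contributions are as follows:

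1. In Section 3.1, Theorem 1 shows that $r$ oscillators approximate every system with $2r-1$ states and one output, and gives the corresponding counts for several outputs.
2. In Section 3.2, Theorems 2 and 3 give two independent obstructions. One comes from the second-order equation and the other from the position-only readout.
3. In Section 3.3, Theorem 4 answers the encoder question of Huang et al. (2025) for scalar inputs, with asymptotically sharp constants. Nonlinear encoders improve on the best linear encoders by a factor that tends to exactly two.

**Notations:** $|\cdot|$ is the Euclidean norm and $e_j$ is the $j$th coordinate vector. $\mathbb D^d$ and $\mathbb S^{d-1}$ are the closed unit ball and the unit sphere of $\mathbb R^d$. The Rectified Linear Unit (ReLU) is $\sigma(s)=\max(0,s)$. A prime denotes differentiation in $t$, and a dot denotes differentiation in a rescaled time. The constant $C$ may change between occurrences. Two forms of the Borsuk–Ulam theorem are used (Matoušek, 2003). First, every continuous map $\mathbb S^d\to\mathbb R^k$ with $k\le d$ identifies two antipodal points. Second, every continuous odd map $\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$ has odd degree.

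## 2. Neural Oscillator

The architecture of Huang et al. (2025) maps an input $u(t)\in\mathbb R^p$ to an output $y(t)\in\mathbb R^q$ by

$$x''=\Gamma(x,x',u),\qquad y(t)=\Pi[x(t),u(0),t],\qquad x(0)=x'(0)=0, \tag{1}$$

where $\Gamma$ and $\Pi$ are ReLU multilayer perceptrons (MLPs) and $x(t)\in\mathbb R^r$. The integer $r$ is called the number of oscillators. The targets are first-order systems

$$z'=f(t,z,u),\qquad \hat y=h(t,z),\qquad z(0)=0, \tag{2}$$

with $z\in\mathbb R^n$ and $\hat y\in\mathbb R^q$. Throughout, $n\ge2$ and $1\le q\le n$.

**Assumption 1:** The inputs belong to a compact set $K\subset C([0,T];\mathbb R^p)$. They therefore share a bound $B_K$ and a nondecreasing modulus of continuity $\phi_K$.

**Assumption 2:** The functions $f$ and $h$ are continuous, and $f$ is Lipschitz in $z$ on every compact set. For $u\in K$, the solutions of Eq. (2) exist on $[0,T]$ and lie in a common bounded set.

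**Setting 1:** It is said that $r$ oscillators *suffice* for a target if, for every $\varepsilon>0$, some $\Gamma$ and $\Pi$ give

$$|y(t)-\hat y(t)|\le\varepsilon\qquad\text{for all }u\in K,\ t\in[0,T]. \tag{3}$$

Let $r^*(n,q)$ be the least $r$ that suffices for all targets satisfying Assumptions 1 and 2, for all $p$, $T$, and $K$. Let $r^*_{\rm lin}(n,q)$ be the corresponding number for linear outputs $h(t,z)=Hz$. Finally, $K_L$ denotes the set of scalar $L$-Lipschitz inputs with $u(0)=0$.

**Informal Statement of Theorems 1 to 3:** *Of the $2r$ state variables of a neural oscillator, $2r-1$ can follow arbitrary nonlinear dynamics, and in general the last one cannot. One nonlinear output comes at no further cost. Each additional nonlinear output costs at most one state, and this cost can be unavoidable.*

**Informal Statement of Theorem 4:** *For causal operators, $r$ nonlinear oscillators are asymptotically as accurate as $2r$ linear ones, and no more accurate.*

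## 3. State-Dimension Bounds of the Neural Oscillator

### 3.1. First-Order Dynamical Systems

In this subsection, Lemma 1 supplies a rotation with zero mean. Lemma 2 uses it to store $2r$ states in a time-dependent second-order system. Lemma 3 removes the time dependence at the cost of one state, and Theorem 1 follows. The proofs are in Appendix A.

**Lemma 1:** *For every $r\ge2$, there is a smooth $2\pi$-periodic map $R:\mathbb R\to SO(r)$ with zero mean.*

Fix such an $R$, let $U$ be a periodic primitive of $R$, and put $J=\dot RR^\top$. Consider a system with $a,b\in\mathbb R^r$,

$$a'=g_a(t,a,b,u),\qquad b'=g_b(t,a,b,u),\qquad a(0)=b(0)=0, \tag{4}$$

where $g=(g_a,g_b)$ is smooth on $\mathbb R^{1+2r+p}$, and $g$ and each of its derivatives are bounded. For $0<\eta<\min(1,T)$, choose $\delta>0$, $\Omega$, and $\mu$ such that

$$\delta\le\eta^3,\qquad \phi_K(\delta)\le\eta^2,\qquad \Omega=2\pi/\delta,\qquad \mu=\eta\Omega. \tag{5}$$

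With $R$, $U$, and $J$ evaluated at $\Omega t$, define for $\xi,\nu\in\mathbb R^r$

$$\beta=R^\top\nu,\qquad \alpha=\xi-\eta U\beta,$$

$$F(t,\xi,\nu,u)=\Omega J\nu-\eta^{-1}Jg_a(t,\alpha,\beta,u)+Rg_b(t,\alpha,\beta,u). \tag{6}$$

**Lemma 2:** *There is a constant $C_0$, depending only on $g$, $R$, $U$, and $T$, with the following property. Let $u\in K$, and suppose that*

$$\xi'=\mu\nu,\qquad \nu'=F(t,\xi,\nu,u)+e(t)$$

*on $[t_0,t_1]\subset[0,T]$, where $e$ is continuous and each of $t_0$, $|\xi(t_0)|$, $|\nu(t_0)|$, and $\sup|e|$ is at most $\eta$. Then, on $[t_0,t_1]$,*

$$|\xi(t)-a(t)|+|R(\Omega t)^\top\nu(t)-b(t)|\le C_0\eta.$$

**Remark 1:** The damped equation $\xi''=-\Omega(\xi'-g_a)$ makes the position follow $g_a$, but it erases the velocity. For $e=0$, Lemma 2 uses instead

$$\xi''=\Omega J(\xi'-g_a)+\mu Rg_b,$$

with $J$ skew-symmetric. The position still follows $g_a$ on average, while the velocity survives in a rotating frame and holds $r$ more states. The variable $\alpha$ is modeled on the guiding center of a charged particle (Northrop, 1963). Producing unactuated motions by fast oscillation is also a classical idea in control (Sussmann and Liu, 1991; Bombrun and Pomet, 2013).

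**Lemma 3:** *Suppose that $g$ does not depend on the first coordinate $a_1$. Then there are a number $N$ and a one-hidden-layer ReLU MLP $\Gamma$ such that the solution of Eq. (1) satisfies*

$$|x(t)-Nte_1-a(t)|\le C\eta\qquad\text{for all }u\in K,\ t\in[0,T].$$

*The hidden width is at most $C\Omega^4\eta^{-2}$. The number $N$ and all weights and biases are bounded by $C\Omega^{c}$. Here $c$ is an absolute constant, and $C$ is independent of $\eta$ and $\Omega$.*

**Remark 2:** Lanthaler et al. (2023) devote a whole oscillator to keeping time. In Lemma 3, the single position $x_1\approx Nt+a_1$ serves two purposes. The force reads the time from $x_1/N$, and the readout, which knows $t$ exactly, recovers $a_1$ from $x_1-Nt$.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and let $r\ge q$. Suppose that either*

*(i) $n+q\le2r$, or*

*(ii) $n+1\le2r$ and $h(t,z)=Hz$ is linear.*

*Then, for every $\varepsilon\in(0,1)$, Eq. (3) is achieved by $r$ oscillators with a one-hidden-layer ReLU MLP $\Gamma$ and an affine readout $\Pi$. If $f$ and $h$ are smooth and the inputs in $K$ share a Lipschitz constant, then the hidden width of $\Gamma$ is at most $C\varepsilon^{-14}$, and all weights and biases are bounded by $C\varepsilon^{-c}$. Here $c$ is an absolute constant and $C$ is independent of $\varepsilon$.*

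**Remark 3:** Neither stability nor a second-order structure is required of the target. The exponent 14 has not been optimized, and $C$ depends on the target, its dimensions, and $T$. The constructed oscillators are stiff, and nothing is claimed about their training.

### 3.2. Lower Bounds on the Number of Oscillators

In this subsection, Lemma 4 and Theorem 2 show that $2r$ states are out of reach even for one linear output. Lemma 5 and Theorem 3 treat nonlinear outputs. Corollary 1 collects the exact counts. The proofs are in Appendix B.

Let $Sz=(z_2,\dots,z_n,0)$, and consider the bilinear system

$$z'=c+\lambda z+\gamma Sz,\qquad \hat y=z_1,\qquad u=(c,\lambda,\gamma)\in\mathbb R^n\times\mathbb R\times\mathbb R. \tag{7}$$

Take $T=5$, and let $K$ consist of the 4-Lipschitz inputs with $|u|\le2$. A *history* is the restriction of such an input to an interval $[0,t]$, possibly with $t=0$. It is *simple* if $t\le2$, $\lambda=\gamma=0$, and $|c|\le1$. A *general readout* is an arbitrary function of $(x(t),x'(t),u(t),u(0),t)$.

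**Lemma 4:** *There is $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. Suppose that $2r\le n$ and that $r$ oscillators with a general readout approximate Eq. (7) within $\varepsilon_0$. If two simple histories, of possibly different lengths, end with the same input value and the same state $(x,x')$, then their final target states are at distance less than $1/2$.*

**Theorem 2:** *If $2r\le n$, then no system of $r$ oscillators approximates Eq. (7) within $\varepsilon_0$, whatever the size of $\Gamma$ and even with a general readout.*

**Remark 4:** The essential case is $n=2r$, where counting dimensions gives no obstruction. Indeed, if $\Gamma$ could depend on $t$, Lemma 2 would deliver all $2r$ states to a general readout. The state spent on the clock in Lemma 3 therefore cannot be saved by any other construction. The proof is related to the degree obstructions to feedback stabilization of Brockett (1983) and Coron (1990), and it uses the short-time homotopy of Krasnosel'skii (1968). It relies on inputs with $u(0)\ne0$, which Eq. (1) is designed to admit.

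The second obstruction needs only one input, with $u(0)=0$.

**Lemma 5:** *If $q\le2$, or if $2^{q-1}$ divides $n$, there is a polynomial map $h:\mathbb R^n\to\mathbb R^q$ whose first component is a nondegenerate quadratic form and which satisfies*

$$h(s)=h(-s),\qquad \operatorname{rank}\,[\,Dh(s),\ Dh(-s)\,]=q\qquad\text{for all }s\in\mathbb S^{n-1}. \tag{8}$$

*For $q=1$, one may take $h(z)=|z|^2$.*

**Theorem 3:** *Let $h$ have the properties in Lemma 5, let $(A,B)$ be any controllable single-input pair of dimension $n$, and let $L,T>0$. There is $\varrho>0$ such that $r$ oscillators suffice for*

$$z'=Az+Bu,\qquad \hat y=h(z/\varrho),\qquad u\in K_L,$$

*if and only if $2r\ge n+q$.*

**Remark 5:** The matrix $A$ may be stable, so incremental stability does not lower this count. For $q=1$, the obstruction resembles the nested-sphere obstruction for neural ODEs (Dupont et al., 2019). Here it must also withstand a nonlinear readout of $r$ coordinates.

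**Corollary 1:** *For all $n\ge2$ and $1\le q\le n$,*

$$r^*_{\rm lin}(n,q)=\max\left\{q,\left\lceil\frac{n+1}2\right\rceil\right\},\qquad r^*(n,q)\le\left\lceil\frac{n+q}2\right\rceil.$$

*The second relation is an equality if $q\le2$ or if $2^{q-1}$ divides $n$.*

### 3.3. Causal Continuous Operators

In this subsection, the extra memory is converted into accuracy. The proof is in Appendix C.

Let $\mathcal C$ be the class of causal operators $\Phi:C([0,T];\mathbb R)\to C([0,T];\mathbb R)$ that are 1-Lipschitz in the uniform norm. Define

$$E_r=\sup_{\Phi\in\mathcal C}\ \inf_{\Gamma,\Pi}\ \sup_{u\in K_L,\ t\in[0,T]}|\Phi[u](t)-y(t)|,$$

where the infimum is over systems of $r$ oscillators with MLPs of any size. Let $E_r^{\rm aff}$ be the same quantity with $\Gamma$ restricted to affine maps. These linear encoders include all sine transform encoders.

**Theorem 4:** *For every $r\ge2$,*

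$$\frac{LT}{4r+2}\le E_r\le\frac{LT}{4r-1},\qquad \frac{LT}{2\left(r+1+\lceil\log_2(r+1)\rceil\right)}\le E_r^{\rm aff}\le\frac{LT}{2r}.$$

*In particular, $E_r^{\rm aff}/E_r\to2$ as $r\to\infty$.*

**Remark 6:** On this class, the encoding term in Theorem 1 of Huang et al. (2025) is $32c_KLT(\ln r)^2/r$ with $c_K>1$. Theorem 4 shows that the logarithms can be removed by a linear encoder, and that the whole asymptotic benefit of nonlinearity is a factor of two. The linear upper bound rests on a classical theorem of Favard (1937). The lower bound on $E_r$ adapts the nonlinear-width argument of DeVore et al. (1989).

## 4. Analytical Studies

The following two cases are consequences of the theorems and involve no numerical experiments.

### 4.1. Case 1

The Bouc–Wen model of Huang et al. (2025) has five displacements, five velocities, and five hysteretic variables. Its vector field is locally Lipschitz. Its hysteretic variables remain bounded and enter an otherwise linear system, so Assumption 2 holds. Assigning one oscillator to each displacement and each hysteretic variable gives ten, the number used in their Case 2. Since $15=2\cdot8-1$, Theorem 1(ii) shows that eight oscillators approximate all five displacements simultaneously to any accuracy. By Corollary 1, seven do not suffice for all systems with 15 states.

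### 4.2. Case 2

Consider a linear structure with $m$ degrees of freedom and positive definite mass and stiffness matrices, controllable from one excitation in $K_L$. Its displacements are reproduced exactly by $m$ oscillators. In suitable state coordinates, its mechanical energy is $|z|^2/2$ with $z\in\mathbb R^{2m}$. This output is homogeneous, so the scale $\varrho$ in Theorem 3 is immaterial. Approximating the energy therefore requires exactly $m+1$ oscillators. In particular, one oscillator per degree of freedom is no longer enough once outputs may depend on velocities.

## 5. Conclusions

In this study, the velocities of a neural oscillator are shown to be usable as general-purpose memory. With a scalar output, $r\ge2$ oscillators approximate every system with $2r-1$ states, and they fail on a bilinear system with $2r$ states. The minimal number of oscillators is determined for all linear outputs with $q\le n$, for one or two nonlinear outputs, and for $q$ nonlinear outputs when $2^{q-1}$ divides $n$. For causal operators, the additional memory asymptotically halves the best error of linear encoders. The value of $r^*(n,q)$ for general pairs $(n,q)$ and the optimal width exponent are not determined here.

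## Appendix A. Proofs for Lemmas and Theorem 1 in Section 3.1

### A.1. Proof of Lemma 1

Let $R_1(\theta)$ rotate each of the coordinate planes $(1,2),(3,4),\dots$ by the angle $\theta$. For even $r$, take $R=R_1$.

For odd $r$, let $R_2(\theta)$ rotate the planes $(2,3),\dots,(r-1,r)$ by $\theta$, and take $R(\theta)=R_1(\theta)R_2(2\theta)$. The nonconstant parts of the two factors have frequencies $\pm1$ and $\pm2$. Hence the mean of the product is the product of the means, which is $(e_re_r^\top)(e_1e_1^\top)=0$. ∎

### A.2. Proof of Lemma 2

Differentiating $R^\top R=I$ gives $\dot R^\top=-R^\top J$. Together with Eq. (6), $\dot U=R$, and $\mu=\eta\Omega$, this yields

$$\beta'=g_b+\eta^{-1}\dot R^\top g_a+R^\top e,$$

$$\alpha'=-\eta U\beta'=-U\dot R^\top g_a-\eta U(g_b+R^\top e), \tag{A.1}$$

where $g$ is evaluated at $(t,\alpha,\beta,u)$. In particular, $|\alpha'|+|\beta'|\le C/\eta$. By Eq. (5), the bounded function $G(t)=g_a(t,\alpha(t),\beta(t),u(t))$ varies by at most

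$$C[\delta/\eta+\phi_K(\delta)]\le C\eta^2$$

on any interval of length $\delta$.

The matrix $\dot R^\top$ has zero mean. Integration by parts shows that the mean of $-U\dot R^\top$ equals the mean of $RR^\top=I$. Let $M$ be either of the zero-mean matrices $\dot R^\top$ and $-U\dot R^\top-I$. Split $[t_0,t]$ into full periods of length $\delta$ and one remainder. On each full period, subtract from $G$ its value at the left endpoint. This gives

$$\left|\int_{t_0}^tM(\Omega s)G(s)\,ds\right|\le C(T\eta^2+\delta)\le C\eta^2.$$

Since $|\alpha(t_0)|+|\beta(t_0)|\le C\eta$, integrating the two equations in (A.1) gives

$$(\alpha,\beta)(t)=\int_{t_0}^tg(s,\alpha,\beta,u)\,ds+O(\eta).$$

The pair $(a,b)$ satisfies the same relation, because $t_0\le\eta$ and $g$ is bounded. Grönwall's inequality gives $|\alpha-a|+|\beta-b|\le C\eta$. Thus $\beta$ is bounded, and $|\xi-\alpha|=\eta|U\beta|\le C\eta$. ∎

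### A.3. Proof of Lemma 3

The following form of Barron's theorem is used (Caragea et al., 2023, Proposition 2.2). Let $D\subset\mathbb R^d$ be bounded with nonempty interior. Let $\varphi$ be a real function whose Fourier transform satisfies $\int(1+|k|)|\hat\varphi(k)|\,dk\le\mathcal B$, where $\mathcal B\ge1$. Then, for every $m\ge1$, some one-hidden-layer ReLU MLP with at most $C_Dm$ neurons approximates $\varphi$ uniformly on $D$ within $C_D\mathcal Bm^{-1/2}$. Its weights and biases are bounded by $C_D\mathcal B$.

*Step 1: approximation of the force.* Choose $C_1\ge1$ with $C_1\ge C_0+|a(t)|+|b(t)|$ for all $t$ and $u$. The conclusion of Lemma 2 then implies $|\xi|,|\nu|\le C_1$.

Write $\xi_*=(\xi_2,\dots,\xi_r)$. Since $g$ is independent of $a_1$, the function $F$ is independent of $\xi_1$ and is regarded as a function of $(t,\xi_*,\nu,u)$. Put

$$D=\{-1\le t\le T+1,\ |\xi_*|\le2C_1,\ |\nu|\le2C_1,\ |u|\le B_K+1\},$$

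and fix a smooth compactly supported cutoff $\chi$ equal to one on $D$.

By Eq. (6), $\chi F=\mathcal F(\Omega t,t,\xi_*,\nu,u)$. Here $\mathcal F$ is $2\pi$-periodic in its first argument and has fixed compact support in the others. Since $\eta\le1$ and $\eta^{-1}\le\Omega$, each derivative of $\mathcal F$ is bounded by $C\Omega$, with $C$ depending on its order. Expand $\mathcal F(\theta,\cdot)=\sum_le^{il\theta}\mathcal F_l$. Integration by parts gives $|\hat{\mathcal F}_l(k)|\le C_j\Omega(1+|l|+|k|)^{-j}$ for every $j$. Therefore

$$\int(1+|k|)\,|\widehat{\chi F}(k)|\,dk\le\sum_l\int(1+|k|+|l|\Omega)\,|\hat{\mathcal F}_l(k)|\,dk\le C\Omega^2.$$

Applying Barron's theorem to each component gives an MLP $\tilde F$ of width at most $C\Omega^4\eta^{-2}$ with $|\tilde F-F|\le\eta/2$ on $D$.

*Step 2: definition of $\Gamma$.* On $D$, one has $|\partial_tF|\le C\Omega^2$. Take $N=C_2\Omega^2/\eta$, with $C_2$ so large that

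$$N>2C_1\mu\ge2C_1,\qquad \frac{2C_1}{N}\sup_D|\partial_tF|\le\frac\eta2. \tag{A.2}$$

Define

$$\Gamma_0(x,x',u)=\mu\tilde F\left(\frac{x_1}N,\ x_*,\ \frac{x'-Ne_1}\mu,\ u\right),\qquad \Gamma=\Gamma_0+\omega^2\sigma\left(\frac N\omega-x_1\right)e_1.$$

This is a one-hidden-layer ReLU MLP with one more neuron than $\tilde F$. There is $\Lambda\ge1$, bounded by a constant times a fixed power of $\Omega$, such that $|\Gamma_0|\le\Lambda(1+|x|+|x'|)$ for $|u|\le B_K$. Set $\omega=C_3N\Lambda/\eta$, with $C_3\ge1$ chosen in Step 3. All parameters then satisfy the stated bounds. Put

$$\xi=x-Nte_1,\qquad \nu=\xi'/\mu,\qquad t_0=\pi/\omega.$$

*Step 3: the start from rest.* For $0\le\vartheta\le\pi$, the function $X(\vartheta)=\omega x(\vartheta/\omega)/N$ satisfies $X(0)=\dot X(0)=0$ and

$$|\ddot X-\sigma(1-X_1)e_1|\le\frac\Lambda\omega(1+|X|+|\dot X|).$$

The unperturbed equation has the solution $\bar X=(1-\cos\vartheta)e_1$ for $\vartheta\le\pi/2$, continued by $\bar X=(1+\vartheta-\pi/2)e_1$. Grönwall's inequality gives

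$$|X-\bar X|+|\dot X-\dot{\bar X}|\le\frac{C\Lambda}{\omega}=\frac{C\eta}{C_3N}$$

on $[0,\pi]$, with an absolute constant $C$. For large $C_3$, it follows that $t_0\le\eta$, that $|\xi|\le CN/\omega\le\eta$ on $[0,t_0]$, and that

$$|\nu(t_0)|\le N|\dot X(\pi)-e_1|\le\eta,\qquad x_1(t_0)>N/\omega.$$

Since $|a|\le C\eta$ on $[0,t_0]$, the required estimate holds on this interval.

*Step 4: the remaining time.* Let $[t_0,t_1]\subset[t_0,T]$ be the maximal interval on which $|\xi|,|\nu|\le2C_1$. On it, $x_1'=N+\mu\nu_1>0$, so the additional neuron stays inactive. Hence

$$\nu'=\tilde F(t+\xi_1/N,\xi_*,\nu,u)=F(t,\xi_*,\nu,u)+e(t),$$

where $|e|\le\eta$ by Step 1 and Eq. (A.2). Lemma 2 gives $|\xi-a|\le C_0\eta$ and $|\xi|,|\nu|\le C_1$ on $[t_0,t_1]$. Maximality forces $t_1=T$. ∎

### A.4. Proof of Theorem 1

Let the target trajectories satisfy $|z|\le B_z$. Approximate $f$ and $h$ by smooth compactly supported functions, uniformly on the set where $0\le t\le T$, $|z|\le B_z+1$, and $|u|\le B_K$. In case (ii), leave $h$ unchanged. Grönwall's inequality, with the Lipschitz constant of the original $f$, and the uniform continuity of $h$ show that the output can be kept within $\varepsilon/2$. If $f$ and $h$ are already smooth, fixed cutoffs achieve this without error.

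In case (i), take

$$(a,b)=\big(h(t,z)-h(0,0),\ z,\ 0,\dots,0\big)\in\mathbb R^{2r}.$$

This vector satisfies Eq. (4) with $g=(\partial_th+D_zh\,f,\ f,\ 0,\dots,0)$, which is independent of the first $q$ coordinates. Since $q\le r$, the output is an affine function of $a$.

In case (ii), choose linear state coordinates in which $Hz$ depends only on $z_1,\dots,z_q$. Take

$$(a,b)=(z_1,z_2,\dots,z_n,z_1,0,\dots,0)\in\mathbb R^{2r},$$

and let $g=(f,f_1,0,\dots,0)$ read $z_1$ from its second copy. Again $g$ is independent of $a_1$, and the output is an affine function of $a$.

In both cases $r\ge2$. Apply Lemma 3 with $\eta=\varepsilon/C$ for a sufficiently large $C$, and let $\Pi$ be that affine function evaluated at $x-Nte_1$. An affine map is a ReLU MLP because $s=\sigma(s)-\sigma(-s)$. This proves Eq. (3).

For smooth targets, $g$ and the constants are independent of $\varepsilon$. If the inputs are $L$-Lipschitz, Eq. (5) holds with $\delta=\eta^3/\max(1,L)$. Thus $\Omega\le C\varepsilon^{-3}$, and the width is at most $C\Omega^4\eta^{-2}\le C\varepsilon^{-14}$. The weight bound follows in the same way. ∎

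## Appendix B. Proofs for Lemmas and Theorems 2 and 3 in Section 3.2

### B.1. Proof of Lemma 4

Let $\varepsilon$ be the approximation error. For a history $\mathcal H$, write $z(\mathcal H)$ for the final target state and $w(\mathcal H)$ for the final value of $(x,x')$, padded with zeros to a vector in $\mathbb R^n$. Let $\psi$ be the symmetric tent function on $[0,1]$ with integral one. It has height 2 and Lipschitz constant 4.

*Step 1: histories of equal length.* Let $\mathcal H$ and $\mathcal H'$ have the same length, at most 4, the same initial input value, and final input value zero. Suppose that $w(\mathcal H)=w(\mathcal H')$. Append the input $(0,0,\psi)$ to both. The two oscillator outputs agree during this extension, so

$$\left|e_1^\top e^{sS}[z(\mathcal H)-z(\mathcal H')]\right|\le2\varepsilon\qquad(0\le s\le1).$$

For any $d\in\mathbb R^n$, one has $e_1^\top e^{sS}d=\sum_{j=0}^{n-1}d_{j+1}s^j/j!$. Equivalence of norms on polynomials of degree less than $n$ gives

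$$|z(\mathcal H)-z(\mathcal H')|\le C_n\varepsilon. \tag{B.1}$$

*Step 2: histories of different lengths.* Suppose that two simple histories end with the same input value and the same oscillator state, but with target states at distance at least $1/2$. Append to both the linear ramp, of duration one, from their common input value to zero. Since $\Gamma$ does not depend on $t$, the oscillator states remain equal. The resulting target states $z^1,z^2$ satisfy $|z^1-z^2|\ge1/2$ and $|z^i|\le3$.

For $(c,\lambda)\in\mathbb S^n$, append further the input $(c\psi,\lambda\psi,0)$. The final oscillator state is a continuous $\mathbb R^n$-valued function of $(c,\lambda)$, and it is the same function for both histories. By the Borsuk–Ulam theorem, it takes equal values at some pair $\pm(c,\lambda)$.

The final target states are $e^\lambda z^i+\lambda^{-1}(e^\lambda-1)c$, interpreted by continuity at $\lambda=0$. Applying Eq. (B.1) to the antipodal pair, separately for each $i$, gives

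$$2\,\frac{\sinh\lambda}{\lambda}\,|\lambda z^i+c|\le C_n\varepsilon\qquad(i=1,2).$$

Hence $|\lambda z^i+c|\le C_n\varepsilon/2$. Subtraction gives $|\lambda|\le2C_n\varepsilon$, and then $|c|\le7C_n\varepsilon$. For $\varepsilon\le\varepsilon_0=1/(10C_n)$, this contradicts $(c,\lambda)\in\mathbb S^n$. ∎

### B.2. Proof of Theorem 2

Suppose that such an approximation exists. For $|c|\le1$ and $s,\ell\in[0,1]$, consider the following simple history. The input equals $(c,0,0)$ for time $s$, and then follows for time $\ell$ the unit-duration ramp from this value to zero. Its final input value is $((1-\ell)c,0,0)$, and its final target state is $(s+\ell-\ell^2/2)c$. Its final oscillator state $W(c,s,\ell)\in\mathbb R^n$ is continuous, with $W(c,0,0)=0$. The degree of $c\mapsto W(c,1,0)$ on $\mathbb S^{n-1}$ is now computed in two ways.

*The degree is zero.* The map $W(c,s,0)/s$ extends continuously to $s=0$, where it equals the vector $(0,\Gamma(0,0,(c,0,0)))$ padded with zeros. It does not vanish on $\mathbb S^{n-1}\times[0,1]$. Indeed, a zero would make the solution under the constant input $(c,0,0)$ either stationary or periodic with a period $s\le1$. In both cases $W(c,s',0)=0=W(c,0,0)$ for some $s'\in[1/2,1]$. The corresponding target states are $s'c$ and $0$, contrary to Lemma 4.

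Thus $W(\cdot,1,0)$ is homotopic in $\mathbb R^n\setminus\{0\}$ to a map whose first coordinate vanishes. Such a map omits the direction $e_1$ and has degree zero.

*The degree is odd.* Concatenate the following homotopies on $\mathbb S^{n-1}$:

$$\begin{aligned}
&W(c,1,\ell)-W(c,0,\ell), &&\ell\text{ from }0\text{ to }1,\\
&W(c,1,1)-W(\tau c,0,1), &&\tau\text{ from }1\text{ to }-1,\\
&W(c,1,1)-W(-c,s,1), &&s\text{ from }0\text{ to }1.
\end{aligned}$$

In every difference, the two histories have the same final input value, and their target states are at distance at least one. By Lemma 4, no difference vanishes. The concatenation starts at $W(c,1,0)$ and ends at the odd map $W(c,1,1)-W(-c,1,1)$. The degree is therefore odd, a contradiction. ∎

### B.3. Proof of Lemma 5

The case $q=1$ is immediate. For $q=2$, put $P=\operatorname{diag}(1,\dots,n)$, $\ell(z)=\sum_jz_j$, and

$$h(z)=\big(|z|^2,\ z^\top Pz+(|z|^2-1)\ell(z)\big).$$

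This map is even on the sphere. For $s\in\mathbb S^{n-1}$ and $v\in\mathbb R^2$,

$$Dh(\pm s)^\top v=\pm2(v_1s+v_2Ps)+2v_2\ell(s)s.$$

If both vectors vanish, then $v_1s+v_2Ps=0$ and $v_2\ell(s)=0$. If $v_2\ne0$, the first relation forces $s=\pm e_j$ for some $j$, contradicting the second. Hence $v_2=0$, and then $v_1=0$.

For general $q$, there are $q$ symmetric, pairwise anticommuting matrices $E_j$ of size $2^{q-1}$ with $E_j^2=I$. They are obtained by the usual Clifford recursion: start from $E_1=(1)$, and at each step replace every $E_j$ by $E_j\otimes\operatorname{diag}(1,-1)$ and adjoin $I\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. If $2^{q-1}$ divides $n$, block-diagonal repetition gives such matrices of size $n$. Put $h_j(z)=z^\top E_jz$. Then $h$ is even, and $|Dh(s)^\top v|=2|\sum_jv_jE_js|=2|v|$ on the sphere. ∎

### B.4. Proof of Theorem 3

Sufficiency follows from Theorem 1(i), since $2r\ge n+q$ implies $r\ge q$.

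For necessity, controllability gives a linear map $z\mapsto u_z$ into $C_c^\infty(0,T/2)$ such that $u_z$ steers the state from zero to $z$ at time $T/2$. Choose $\varrho$ so that $u_z$ is $L$-Lipschitz for $|z|\le2\varrho$, and rescale the state so that $\varrho=1$.

Suppose that $r$ oscillators achieve error $\varepsilon$. For $|z|\le2$, let $X(z)$ and $V(z)$ be their position and velocity at time $T/2$ under $u_z$. These maps are continuous. Since the readout does not see velocities,

$$X(z)=X(\tilde z)\ \Longrightarrow\ |h(z)-h(\tilde z)|\le2\varepsilon. \tag{B.2}$$

Write $h_1(z)=z^\top Gz$ with $G$ symmetric and invertible, and put $E=e^{AT/2}$. If $(X,V)(z)=(X,V)(\tilde z)$, continue both inputs by $u_{\pm c}(\cdot-T/2)$, where $|c|=1$. The final oscillator outputs agree, so $|h_1(Ez\pm c)-h_1(E\tilde z\pm c)|\le2\varepsilon$. Subtracting the two relations gives $|c^\top GE(z-\tilde z)|\le\varepsilon$. Thus

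$$(X,V)(z)=(X,V)(\tilde z)\ \Longrightarrow\ |z-\tilde z|\le C\varepsilon, \tag{B.3}$$

with $C$ independent of the oscillators.

For $(s,v)\in\mathbb S^{n-1}\times\mathbb D^q$, put $Z(s,v)=s+\kappa Dh(s)^\top v$. By Eq. (8),

$$h(Z(s,v))-h(Z(-s,-v))=\kappa\left[Dh(s)Dh(s)^\top+Dh(-s)Dh(-s)^\top\right]v+O(\kappa^2),$$

and the matrix in brackets is uniformly positive definite. Fix $\kappa>0$ so small that $|Z(s,v)-s|\le1/2$ and that this difference is bounded away from zero for $|v|=1$. Then $|Z(s,v)-Z(-s,-v)|\ge1$.

Define the odd map $\Delta X(s,v)=X(Z(s,v))-X(Z(-s,-v))$, and define $\Delta V$ likewise. For sufficiently small $\varepsilon$, Eqs. (B.2) and (B.3) give

$$(\Delta X,\Delta V)\ne0\ \text{ on }\mathbb S^{n-1}\times\mathbb D^q,\qquad \Delta X\ne0\ \text{ on }\mathbb S^{n-1}\times\mathbb S^{q-1}.$$

The map $v\mapsto\Delta X((v,0),v)$ is odd and has no zero on $\mathbb S^{q-1}$. Hence $r\ge q$.

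Extend $(\Delta X,\Delta V)$ to $\mathbb D^n\times\mathbb S^{q-1}$ by

$$(\tau s,v)\longmapsto\big(\tau\Delta X(s,v),\ \tau\Delta V(s,v)+(1-\tau)(v,0)\big),\qquad0\le\tau\le1,$$

where now $(v,0)\in\mathbb R^r$. The extension is continuous and odd. Its first component is nonzero for $\tau>0$, and its second is nonzero for $\tau=0$. The result is an odd map from $\partial(\mathbb D^n\times\mathbb D^q)\cong\mathbb S^{n+q-1}$ to $\mathbb R^{2r}\setminus\{0\}$. The Borsuk–Ulam theorem gives $2r\ge n+q$. ∎

### B.5. Proof of Corollary 1

Theorem 1 gives both upper bounds. Theorem 2 gives $2r^*_{\rm lin}\ge n+1$. Lemma 5 and Theorem 3 give the stated equalities for $r^*$.

It remains to show $r^*_{\rm lin}\ge q$. Take $z'=u$ and $\hat y=(z_1,\dots,z_q)$, with inputs $u(t)=t(c,0)$ for $c\in\mathbb S^{q-1}$. If $r<q$, some pair $\pm c$ produces the same $x(T)$ and hence the same $y(T)$. The target outputs are $\pm T^2c/2$, so the error is at least $T^2/2$. ∎

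## Appendix C. Proof of Theorem 4 in Section 3.3

For $\Phi\in\mathcal C$, freezing two inputs after time $t$ and using causality gives

$$|\Phi[u](t)-\Phi[\tilde u](t)|\le\sup_{0\le s\le t}|u(s)-\tilde u(s)|. \tag{C.1}$$

### C.1. Upper bound on $E_r$

Let $n=2r-1$ and $t_k=2kT/(2n+1)$ for $1\le k\le n$. For $\lambda>0$, choose continuous functions $\chi_k$ with values in $[0,1]$, equal to one on $[0,t_k]$ and to zero after $t_k+1/\lambda$. Consider

$$z_k'=\lambda\chi_k(t)(u-z_k),\qquad z_k(0)=0.$$

For $t\le t_k$, one has $|z_k(t)-u(t)|\le L/\lambda$. For $t\ge t_k$, the value $z_k(t)$ is a weighted average of $z_k(t_k)$ and of values of $u$ on $[t_k,t_k+1/\lambda]$. Hence, for all $t$,

$$|z_k(t)-u(\min(t,t_k))|\le L/\lambda.$$

Let $\mathcal Iz$ be the piecewise linear function through $(0,0)$ and the points $(t_k,z_k)$, continued as a constant after $t_n$. Linear interpolation of an $L$-Lipschitz function has error at most $L$ times half the spacing, and $T-t_n$ equals half the spacing. Applying this to $u(\min(t,\cdot))$ gives

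$$\sup_{0\le s\le t}\left|[\mathcal Iz(t)](s)-u(s)\right|\le\frac{LT}{2n+1}+\frac L\lambda.$$

The function $h(t,z)=\Phi[\mathcal Iz](t)$ is continuous. By Eq. (C.1), the system with output $h$ approximates $\Phi$ within the same bound. By Theorem 1(i), $r$ oscillators suffice for this system. Letting $\lambda\to\infty$ gives $E_r\le LT/(4r-1)$.

### C.2. Upper bound on $E_r^{\rm aff}$

Extend $u$ by zero to negative times, and put $\omega_j=j\pi/T$. Use the linear encoder

$$x_j''=-\omega_j^2x_j+\omega_ju\quad(1\le j<r),\qquad x_r''=\lambda^2(u-x_r)-2\lambda x_r'.$$

Since $x_r(t)=\int_0^\infty\lambda^2se^{-\lambda s}u(t-s)\,ds$, one has $|x_r(t)-u(t)|\le2L/\lambda$.

Fix $t$, and let $v$ be the even $2T$-periodic function equal to $u'(t-\tau)$ for $0\le\tau\le T$. Then $|v|\le L$ almost everywhere. Integrating $x_j(t)=\int_0^tu(t-\tau)\sin(\omega_j\tau)\,d\tau$ by parts gives

$$\int_0^Tv\,d\tau=u(t),\qquad\int_0^Tv(\tau)\cos(\omega_j\tau)\,d\tau=u(t)-\omega_jx_j(t)\quad(1\le j<r). \tag{C.2}$$

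Let $\mathcal S(\tau)=\sum_{j\ge1}\sin(\omega_j\tau)/(j\pi)$, and let $*$ denote convolution over one period. The function $\mathcal S*v$ is the odd primitive of $v-u(t)/T$. Thus

$$u(t-\tau)=(1-\tau/T)\,u(t)-(\mathcal S*v)(\tau)\qquad(0\le\tau\le T). \tag{C.3}$$

Favard's theorem states that the $L^1(-\pi,\pi)$ distance from $\sum_{j\ge1}\sin(j\theta)/j$ to the trigonometric polynomials of degree less than $r$ is $\pi^2/(2r)$ (Favard, 1937; DeVore and Lorentz, 1993, Chapter 7). After rescaling, there is a $2T$-periodic trigonometric polynomial $Q$ of degree less than $r$ with $\|\mathcal S-Q\|_{L^1(-T,T)}=T/(2r)$.

Replacing $\mathcal S$ by $Q$ in Eq. (C.3) causes an error of at most $LT/(2r)$. Since $v$ is even, $Q*v$ is a linear function of the quantities in Eq. (C.2). Replacing $u(t)$ by $x_r(t)$ therefore gives continuous functions $\varphi_j$ on $\mathbb R$, independent of $u$, $t$, and $\lambda$, such that

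$$\sup_{0\le s\le t}\Big|u(s)-\sum_{j=1}^rx_j(t)\varphi_j(t-s)\Big|\le\frac{LT}{2r}+\frac C\lambda.$$

The function $(x,t)\mapsto\Phi[\sum_jx_j\varphi_j(t-\cdot)](t)$ is continuous. A ReLU MLP $\Pi$ approximates it arbitrarily well on the bounded set of attained arguments. Eq. (C.1) and $\lambda\to\infty$ give $E_r^{\rm aff}\le LT/(2r)$.

### C.3. Lower bounds

Fix $T_0<T$ and divide $[0,T_0]$ into $m$ equal intervals with midpoints $s_j$. Let $\psi_j$ be the tent on the $j$th interval with slopes $\pm L$ and height $H=LT_0/(2m)$. For $c\in[-1,1]^m$, the input $u_c=\sum_jc_j\psi_j$ belongs to $K_L$ and vanishes on $[T_0,T]$.

*General encoders.* Take $m=2r+1$. Choose smooth functions $b_j$ with values in $[0,1]$, maximum one, and disjoint supports in $(T_0,T)$. Then

$$\Phi[u](t)=\sum_{j=1}^mb_j(t)\,u(s_j)$$

belongs to $\mathcal C$. For any $r$ oscillators, the Borsuk–Ulam theorem gives a point $c$ on the boundary of the cube such that $u_c$ and $u_{-c}$ produce the same $(x,x')(T_0)$. Their oscillator outputs agree on $[T_0,T]$, while their target outputs differ by $2H$ at some time in that interval. The error is thus at least $H$. Letting $T_0\to T$ gives $E_r\ge LT/(4r+2)$.

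*Affine encoders.* Take $k=\lceil\log_2(r+1)\rceil$ and $m=k+r+1$. As in a Boolean multiplexer, the first $k$ coordinates serve as an address. Choose distinct $\kappa_1,\dots,\kappa_{r+1}\in\{-1,1\}^k$, and put

$$A_\pm=\bigcup_{j=1}^{r+1}\left\{(\kappa_j,d):d\in[-1,1]^{r+1},\ d_j=\pm1\right\}.$$

These two sets are at distance 2 in the maximum norm. Hence $G(c)=\min\{1,\operatorname{dist}_\infty(c,A_-)-1\}$ is 1-Lipschitz in that norm and equals $\pm1$ on $A_\pm$. Choose a smooth function $b$ with values in $[0,1]$ that vanishes on $[0,T_0]$ and has $b(T)=1$. Then

$$\Phi[u](t)=H\,b(t)\,G\big(u(s_1)/H,\dots,u(s_m)/H\big)$$

belongs to $\mathcal C$.

For affine $\Gamma$, the position $x(T)\in\mathbb R^r$ under $u_c$ is an affine function of $c$. Its linear part annihilates some nonzero vector $(0,d)$ with $d\in\mathbb R^{r+1}$. Normalize $d$ so that $\max_i|d_i|=d_j=1$ for some $j$. The points $(\kappa_j,\pm d)\in A_\pm$ then give the same $x(T)$, and hence the same $y(T)$, while their target outputs are $\pm H$. The error is at least $H$. Letting $T_0\to T$ completes the proof. ∎

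## References

Bombrun, A., Pomet, J.-B., 2013. The averaged control system of fast-oscillating control systems. SIAM J. Control Optim. 51. arXiv:1112.0983.

Brockett, R.W., 1983. Asymptotic stability and feedback stabilization. In: Differential Geometric Control Theory. Birkhäuser, pp. 181–191.

Caragea, A., Petersen, P., Voigtlaender, F., 2023. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. Ann. Appl. Probab. 33. arXiv:2011.09363.

Coron, J.-M., 1990. A necessary condition for feedback stabilization. Systems Control Lett. 14, 227–232.

DeVore, R.A., Howard, R., Micchelli, C., 1989. Optimal nonlinear approximation. Manuscripta Math. 63, 469–478.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer.

Dupont, E., Doucet, A., Teh, Y.W., 2019. Augmented neural ODEs. Advances in Neural Information Processing Systems 32.

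Favard, J., 1937. Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques. Bull. Sci. Math. 61.

Huang, Z., Zuev, K.M., Xia, Y., Beer, M., 2025. Upper approximation bounds for neural oscillators. arXiv:2512.01015.

Huang, Z., Zuev, K.M., Xia, Y., Beer, M., 2026. Upper generalization bounds for neural oscillators. arXiv:2603.09742.

Koditschek, D.E., 1987. Adaptive techniques for mechanical systems. In: Fifth Yale Workshop on Applications of Adaptive Systems Theory.

Krasnosel'skii, M.A., 1968. The Operator of Translation along the Trajectories of Differential Equations. American Mathematical Society.

Kvalheim, M.D., 2026. Stabilizability of first-order dynamics in second-order systems. arXiv:2604.10757.

Lanthaler, S., Rusch, T.K., Mishra, S., 2023. Neural oscillators are universal. Advances in Neural Information Processing Systems 36. arXiv:2305.08753.

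Matoušek, J., 2003. Using the Borsuk–Ulam Theorem. Springer.

Meyer, D.G., Srinivasan, S., 1996. Balancing and model reduction for second-order form linear systems. IEEE Trans. Automat. Control 41, 1632–1644.

Norcliffe, A., Bodnar, C., Day, B., Simidjievski, N., Liò, P., 2020. On second order behaviour in augmented neural ODEs. Advances in Neural Information Processing Systems 33. arXiv:2006.07220.

Northrop, T.G., 1963. The Adiabatic Motion of Charged Particles. Interscience.

Ricardo, S., Respondek, W., 2010. When is a control system mechanical? J. Geom. Mech. 2, 265–302.

Sussmann, H.J., Liu, W., 1991. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In: Proceedings of the 30th IEEE Conference on Decision and Control.
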